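# Ranking the Containers of Rooted Weighted Trees When Only the Order of the Prizes Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a layered-security model given by a rooted tree with $n$ non-root vertices, fixed penetration costs on its edges, and an attacker with a known budget. The defender must put $n$ non-negative prizes on the non-root vertices, one on each, but knows only the order of their values. A defense is then a *ranking* of the vertices, with the $i$-th largest prize going to the $i$-th vertex. We prove that there is always one ranking which, for every multiset of prizes, concedes at most $O(\sqrt{\log n})$ times what the best placement of that multiset concedes. This is the right order: on some trees with unit costs, every ranking loses a factor of $\Omega(\sqrt{\log n})$. If the affordable subtrees are replaced by an arbitrary family of subsets of an $n$-element set, then the worst-case factor becomes $\Theta(\sqrt{\log n\log\log n})$. The rankings are deterministic and may depend on the costs and the budget. The upper bounds are existence results.

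**Keywords:** cyber-security model, ordinal assignment, ranking, rooted tree, security system, stable lottery

## 1 Introduction

An organization can often tell which of two assets is the more valuable without being able to say by how much. It must nevertheless decide where to keep them. In this paper we determine how much security this lack of knowledge can cost.

We use the layered-security model of Agnarsson, Greenlaw, and Kantabutra [1, 2]. Nested containers form a rooted tree, edges carry penetration costs, and vertices carry prizes. An attacker collects the prizes of a rooted subtree whose cost fits a budget. In [2] the prizes are known, and the defender seeks an arrangement that is best for all budgets at once. Such an arrangement need not exist. For unit costs, the authors give one on rooted paths, stars, 3-caterpillars, and 4-spiders. Each of these arrangements uses only the *order* of the prizes. This suggests exchanging the roles of the budget and the prizes:

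> Given the tree, the costs, and the budget, is there a single ranking of the containers that is nearly best for all multisets of prizes at once?

We show that the unavoidable loss is a factor of $\Theta(\sqrt{\log n})$ in the worst case. The upper bound holds for all non-negative costs, and the lower bound already holds for unit costs. We also answer the question for an arbitrary family of attacks, where the factor is $\Theta(\sqrt{\log n\log\log n})$. Thus trees are strictly easier to defend than general systems, although only slightly.

The closest earlier work that we know of concerns *ordinal scheduling*, where jobs are assigned to machines using only the order of their sizes. For identical machines, Liu, Sidney, and van Vliet [9] obtained the ratio $5/3$, and a lower bound of $3/2$ for many machines. Epstein, Lassota, Levin, Maack, and Rohwedder [4] obtained $81/41$ when the number of jobs per machine is limited. Two machines of different speeds are studied in [10]. The problems on identical machines are instances of ours on trees of height two (see Example 3.2). We know of no earlier bounds for general trees or general set systems. A simple doubling argument gives $O(\log n)$.

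Several of our tools come from elsewhere. Lemma 5.1 is a weighted relative of the stable lotteries of Cheng, Jiang, Munagala, and Wang [3]. Repeatedly rounding a lottery so as to settle half of the remaining demands follows Jiang, Munagala, and Wang [7]. The absorption process in Lemma 6.1 is in the spirit of the dual solutions of Goemans and Williamson [5], and Lemma 6.2 is a moment argument of the kind used in [6]. Apart from standard probability inequalities, the only result that we use without proof is Kakutani's fixed-point theorem [8].

The paper is organized as follows. Section 2 explains our assumptions, and Section 3 contains the definitions and two examples. In Section 4 we prove the lower bound for trees. In Section 5 we develop a method for constructing rankings and obtain the upper bound for arbitrary attack families. In Section 6 we sharpen this bound for trees. In Section 7 we prove that it cannot be sharpened in general, and we collect our results in Theorem 7.2. Section 8 lists open problems.

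## 2 Rationale for Ranking the Containers

Penetration costs describe installed defenses, which change slowly, so we regard them as fixed. The values of the assets are harder to measure and may change often. A ranking is a policy that can be followed without measuring them. We compare it with a defender who has the same tree and costs, knows all the values, and places the prizes optimally.

We assume that the budget is known. Example 3.1 shows that, without this assumption, a polynomial loss is unavoidable even when the prizes are known exactly.

To see what the tree structure contributes, we also allow an arbitrary family of attacks. Every such family arises from a directed acyclic network with additional prize-free vertices. For each attack, join the root to a new vertex at cost one, join that vertex to the members of the attack at cost zero, and let the budget be one.

## 3 Attack Families and Rankings

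Throughout, logarithms are to base 2, $\mathbf 1_S$ is the indicator function of a set $S$, and $f(S)=\sum_{v\in S}f(v)$.

**Definition 3.1.** An *attack family* on an $n$-element set $V$ is a non-empty family $\mathcal F$ of subsets of $V$, called *attacks*. For $p:V\to[0,\infty)$ we let
$$\|p\|=\max_{A\in\mathcal F}p(A).$$

The function $\|\cdot\|$ is monotone and positively homogeneous, and it satisfies the triangle inequality.

Let $T$ be a tree with root $r$ and set $V$ of non-root vertices. Write $c(v)\ge0$ for the cost of the edge from $v$ to its parent, and let $B\ge0$ be a budget. The attack family of $(T,c,B)$ consists of the sets $V(\tau)\setminus\{r\}$, where $\tau$ is a subtree that contains $r$ and has cost at most $B$. We identify $\tau$ with this set. Here $\|p\|$ is the maximum prize $\mathrm{pr}^\star(B,c,p)$ of [2]. As in [2], we speak of a *P-model* when all costs equal one.

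**Definition 3.2.** Let $P$ be a multiset of prizes $p_1\ge\cdots\ge p_n\ge0$. A *placement* of $P$ is a function on $V$ whose multiset of values is $P$. We let $\mathrm{opt}(P)$ be the minimum of $\|p\|$ over all placements $p$ of $P$.

A *ranking* is an ordering $\sigma=(v_1,\dots,v_n)$ of $V$. It determines the placement $p_\sigma(v_i)=p_i$. The ranking is *$K$-optimal* if
$$\|p_\sigma\|\le K\cdot\mathrm{opt}(P)\qquad\text{for every }P.$$
We denote by $\kappa(\mathcal F)$ the least $K\ge1$ for which a $K$-optimal ranking exists.

**Example 3.1.** Consider a P-model in which one path of $2k$ edges and $k$ paths of $k$ edges leave the root. There are $k$ unit prizes, and all others are zero. For $B=k$ the optimum is zero, and it is attained only by using the last $k$ vertices of the long path. For $B=2k$ this placement concedes $k$, whereas using the ends of the short paths concedes at most 2. Since $n=k^2+2k$, a placement that must serve both budgets loses a factor of $\Omega(\sqrt n)$.

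**Example 3.2.** Give the root $M$ children at cost one, give each of them $k-1$ children at cost zero, and let $B=1$. Then $\|p\|$ is the makespan on $M$ identical machines with $k$ slots each.

Take $M=2$ and $k=3$. To be optimal for $\{3,1,1,1,0,0\}$, a ranking must put positions 2, 3, and 4 on one machine. It then concedes 3 for $\{1,1,1,1,0,0\}$, where the optimum is 2. So a 1-optimal ranking need not exist.

**Observation 3.1.** *Let $Z$ be the set of vertices that lie in no attack. A $K$-optimal ranking of $V\setminus Z$, preceded by the vertices of $Z$, is a $K$-optimal ranking of $V$.*

Indeed, in any placement the $i$-th largest prize on $V\setminus Z$ is at least $p_{|Z|+i}$. So it is optimal to put the largest prizes on $Z$.

## 4 P-Models That Are Hard to Rank

The trees in this section offer two kinds of hiding places. Long paths are the better choice when all positive prizes are equal. Brooms are the better choice when prizes of many sizes are present. A ranking cannot tell which case it faces.

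**Theorem 4.1.** *For every integer $h\ge1$ there is a P-model with $O(h^42^{h^2})$ vertices, and a budget, for which $\kappa\ge h/8$.*

*Proof.* Let $m_t=h2^t$ for $1\le t\le h^2$, and let $B=2m_{h^2}$. Attach to the root $h^3$ *long paths* of $B$ edges each. For each $t$, also attach a *broom*: a *handle* of $B-m_t$ edges whose last vertex has $h^2m_t$ leaves as children. The number of vertices is as stated. Each handle has at least $B/2$ edges. Hence an attack reaches the leaves of at most one broom, and in broom $t$ it can take any $m_t$ leaves but no more.

Suppose that $\sigma$ is $K$-optimal with $K<h/8$. Let $Y_t$ be the set of its first $h^2m_t=h^32^t$ vertices.

First consider $h^32^t$ unit prizes, with all others zero. Place them on the last $2^t$ vertices of each long path. These vertices have depth greater than $B/2$, so an attack meets them on at most one path. The optimum is thus at most $2^t=m_t/h$, and therefore every attack contains fewer than $m_t/8$ vertices of $Y_t$.

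It follows that a broom $j$ with $m_j\ge m_t/8$ has fewer than $m_t/8$ leaves in $Y_t$. These brooms contribute at most $h^2m_t/8$ leaves to $Y_t$. The other brooms have $m_j\le m_t/16$, and they have at most $h^2m_t/8$ leaves altogether. So at least $\frac34h^2m_t$ vertices of $Y_t$ lie on long paths and handles.

Now let $P$ contain $h^2m_t$ prizes of value $1/m_t$ for every $t$, with all others zero. Putting those of value $1/m_t$ on the leaves of broom $t$ shows that $\mathrm{opt}(P)\le1$. On the other hand,
$$p_\sigma\ \ge\ \max_t\frac{\mathbf 1_{Y_t}}{m_t}\ \ge\ \frac12\sum_t\frac{\mathbf 1_{Y_t}}{m_t}.$$
The long paths and handles therefore carry a total prize of at least $\frac38h^4$. There are at most $2h^3$ of them, and each is an attack. Hence $\|p_\sigma\|\ge3h/16>K$, a contradiction. □

## 5 Rankings for Arbitrary Attack Families

CONVENTION: In this section and the next, we assume that $n\ge2$ and that every vertex lies in some attack, as Observation 3.1 allows. Thus $\max_vp(v)\le\|p\|\le p(V)$. We call $p$ *safe* if $\|p\|\le1$, and we write $p_{(k)}$ for the $k$-th largest value of $p$.

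Let $\ell=\lceil\log n\rceil$. We call the integers $0,\dots,\ell$ *scales*. For each scale $t$, fix a largest set $S_t$ with $\|\mathbf 1_{S_t}\|\le2^t$, and let $N_t=|S_t|$. Put $N_{-1}=0$, and note that $N_\ell=n$.

**Observation 5.1.** *If $p$ is safe and $k>N_{t-1}$, then $p_{(k)}\le2^{1-t}$.*

For $t=0$ this is clear. For $t\ge1$, the set $S$ carrying the $k$ largest values has $\|\mathbf 1_S\|>2^{t-1}$, and $p\ge p_{(k)}\mathbf 1_S$.

Listing $S_0,S_1,\dots$ in this order, without repetitions, already gives an $O(\log n)$-optimal ranking. The loss arises because one attack might collect a constant amount from every $S_t$. We will put a set $R_t$ in front of each $S_t$. These sets must be hard to attack jointly, and large enough that little prize is left for the sets $S_t$.

**Definition 5.1.** Let $W$ be a set of scales. A *$K$-shield* for $W$ is a family $(R_t)_{t\in W}$ of possibly empty subsets of $V$ such that, with $k_t=\max(|R_t|,N_{t-1})$,

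(a) $\big\|\sum_{t\in W}2^{-t}\mathbf 1_{R_t}\big\|\le K$, and

(b) $\sum_{t\in W:\,k_t<N_t}2^tp_{(k_t+1)}\le K$ for every safe $p$.

A $K$-shield and a $K'$-shield for disjoint sets of scales together form a $(K+K')$-shield for the union.

**Proposition 5.1.** *If the set of all scales has a $K$-shield, then there is a $3K$-optimal ranking.*

*Proof.* List $R_0,S_0,R_1,S_1,\dots$, omitting $S_t$ when $k_t\ge N_t$ and skipping vertices that are already listed. By induction, at least $N_t$ vertices are listed by the end of scale $t$. So we obtain a ranking $\sigma$. A vertex first listed in $R_t$ has position greater than $N_{t-1}$, and a vertex first listed in $S_t$ has position greater than $k_t$.

If $\mathrm{opt}(P)=0$, then all prizes are zero. Otherwise, scale $P$ so that $\mathrm{opt}(P)=1$. An optimal placement $p$ is then safe and has $p_{(k)}=p_k$. By Observation 5.1,
$$p_\sigma\le\sum_t2^{1-t}\mathbf 1_{R_t}+\sum_{t:\,k_t<N_t}p_{(k_t+1)}\mathbf 1_{S_t}.$$
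Conditions (a) and (b) give $\|p_\sigma\|\le2K+K$. □

The next lemma chooses the sizes $k_t$. It uses Kakutani's theorem [8]: a correspondence from a simplex to itself that has non-empty convex values and a closed graph has a fixed point.

**Lemma 5.1.** *Let $W$ be a set of scales and let $\varepsilon>0$. There are a probability distribution $\mu$ on finitely many safe functions, and integers $k_t\in[N_{t-1},N_t]$ for $t\in W$, such that*

*(i) $\mathbb E_{p\sim\mu}\,[2^tp_{(k_t)}]\ge\varepsilon$ whenever $k_t>N_{t-1}$, and*

*(ii) $\sum_{t\in W:\,k_t<N_t}2^tp_{(k_t+1)}\le3\varepsilon|W|$ for every safe $p$.*

*Proof.* Let $\mathcal C$ be the finite set of safe functions whose values are multiples of $\varepsilon2^{-\ell}$. Put $f_t(p,k)=2^tp_{(k+1)}$ for $N_{t-1}\le k<N_t$, and put $f_t(p,N_t)=0$. This is non-increasing in $k$. For a distribution $\mu$ on $\mathcal C$, let $f_t(\mu,k)$ be its mean. For $\theta>0$, let $k_t(\mu,\theta)$ be the least $k\in[N_{t-1},N_t]$ with $f_t(\mu,k)<\theta$.

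Choose $\theta$ uniformly from $[\varepsilon,2\varepsilon]$. We have $k_t(\mu,\theta)\le k$ exactly when $\theta>f_t(\mu,k)$, and the probability of this event is continuous in $\mu$. Hence, for each $p\in\mathcal C$, the function
$$F_p(\mu)=\sum_{t\in W}\mathbb E_\theta\,f_t\big(p,k_t(\mu,\theta)\big)$$
is continuous. Map $\mu$ to the set of distributions supported on those $p$ that maximize $F_p(\mu)$. Kakutani's theorem gives a fixed point $\mu$, for which
$$\max_{p\in\mathcal C}F_p(\mu)=\sum_p\mu(p)F_p(\mu)=\sum_{t\in W}\mathbb E_\theta\,f_t\big(\mu,k_t(\mu,\theta)\big)\le2\varepsilon|W|.$$

Let $k_t=k_t(\mu,\varepsilon)$. Its minimality gives (i). Since $k_t\ge k_t(\mu,\theta)$ for $\theta\ge\varepsilon$, every $p\in\mathcal C$ satisfies
$$\sum_{t\in W}f_t(p,k_t)\le F_p(\mu)\le2\varepsilon|W|.$$
Rounding an arbitrary safe function down to a member of $\mathcal C$ lowers each term of the sum by at most $\varepsilon$. This proves (ii). □

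CONVENTION: Given the output of Lemma 5.1, let $W^+=\{t\in W:k_t>N_{t-1}\}$. For $t\in W^+$, let $A_t(p)$ be a set of $k_t$ vertices carrying the largest values of $p$.

Taking $R_t=\varnothing$ for $t\in W\setminus W^+$, we obtain the following.

**Corollary 5.1.** *Suppose that, for at least half of the scales $t\in W^+$, there are sets $R_t$ of size $k_t$ whose sum $\sum_t2^{-t}\mathbf 1_{R_t}$ has norm at most $K$. Then some subset of $W$ of size at least $|W|/2$ has a $\max(K,3\varepsilon|W|)$-shield.*

We can now prove the main result of this section.

**Theorem 5.1.** *Every attack family on $n$ vertices has $\kappa=O(\sqrt{\log n\log\log n})$.*

*Proof.* Let $W$ be a set of $w\ge1$ scales, and apply Lemma 5.1 with $\varepsilon=\sqrt{\log(2w)/w}\le1$. Draw $p^1,\dots,p^J$ independently from $\mu$, where $J=\lceil4/\varepsilon\rceil$. We say that $j$ *serves* $t\in W^+$ if $2^tp^j_{(k_t)}\ge j\varepsilon/2$.

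Fix $t\in W^+$ and let $y=2^tp_{(k_t)}$, where $p\sim\mu$. We have $y\le2$ by Observation 5.1, and $\mathbb Ey\ge\varepsilon$. Therefore
$$\sum_{j=1}^J\Pr(j\text{ serves }t)=\mathbb E\lfloor2y/\varepsilon\rfloor\ge1.$$
By independence, $t$ is unserved with probability at most $1/e$. Fix an outcome in which at least half of $W^+$ is served.

Assign each served $t$ to one $j$ that serves it, and let $R_t=A_t(p^j)$. Then $2^{-t}\mathbf 1_{R_t}\le2p^j/(j\varepsilon)$. A sum of distinct powers of two is at most twice its largest term. So the sum of $2^{-t}\mathbf 1_{R_t}$ over all $t$ assigned to $j$ is at most $4p^j/(j\varepsilon)$. Hence
$$\Big\|\sum_t2^{-t}\mathbf 1_{R_t}\Big\|\le\frac4\varepsilon\sum_{j=1}^J\frac1j=O\big(\sqrt{w\log(2w)}\big).$$

By Corollary 5.1, at least half of $W$ has an $O(\sqrt{w\log(2w)})$-shield. Start with all $\ell+1$ scales, and repeat this step on the scales that remain. Their number is at least halved each time, so the shields combine into an $O(\sqrt{\ell\log(2\ell)})$-shield for all scales. Proposition 5.1 completes the proof. □

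*Remark.* This section applies unchanged to any norm on $\mathbb R^V$ that is monotone on non-negative vectors and gives each $\mathbf 1_{\{v\}}$ norm one.

## 6 Rankings for Rooted Trees

The factor $\sqrt{\log\log n}$ in Theorem 5.1 comes from the harmonic sum, which arises because each $R_t$ is taken from a single function $p^j$. On a tree we can do better by assembling $R_t$ vertex by vertex from all the functions in the support of $\mu$.

CONVENTION: Fix $(T,c,B)$, with unreachable vertices deleted. Let $\Pi_u$ be the vertex set of the path from $r$ to $u$, including both ends. We put $c(r)=p(r)=0$ and call $b(u)=B-c(\Pi_u)$ the *residual budget* at $u$. Increasing $B$ slightly, and then increasing all edge costs by a much smaller amount, does not change the attacks. So we may assume that all edge costs and all residual budgets are positive. For $\rho>0$, let $V_\rho$ be the set of vertices $v$, root included, with $b(v)\ge\rho$. If $V_\rho$ is non-empty, then it spans a subtree containing $r$.

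We need two lemmas. The first says that a safe function can be spread upward so that no edge and no path is overloaded.

**Lemma 6.1.** *Let $p$ be safe and let $\rho>0$. There are probability distributions $\nu^\rho_{p,v}$ on $\Pi_v$, for $v\in V_\rho$, such that the load $L(x)=\sum_{v\in V_\rho}p(v)\nu^\rho_{p,v}(x)$ satisfies*
$$L(x)\le\frac{2c(x)}\rho\quad\text{for all }x\ne r,\qquad L(\Pi_u)\le1\quad\text{for all }u.$$

*Proof.* We first show the following. If $\tau\subseteq V_\rho$ is the vertex set of a subtree containing $r$, of any cost, and $u\in\tau$, then
$$p(\tau)\le1+2c(\tau\setminus\Pi_u)/\rho.\tag{1}$$

Contract $\Pi_u$ to a point. Starting there, walk around the resulting tree, traversing each edge twice. Group the vertices by the interval $[j\rho,(j+1)\rho)$ that contains the time of their first visit. There are at most $1+2c(\tau\setminus\Pi_u)/\rho$ groups, and each lies in a subtree of cost less than $\rho$. If this subtree contains the contracted point, then adding $\Pi_u$ makes it an attack, since $b(u)\ge\rho$. Otherwise, adding $\Pi_y$ for its top vertex $y$ makes it an attack, since $b(y)\ge\rho$. So each group has prize at most one, which proves (1).

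Now process $V_\rho$ from the leaves upward. A vertex $x\ne r$ receives its own prize and whatever its children pass to it. It keeps as much as it can, up to $2c(x)/\rho$, and passes the rest to its parent. It keeps the same fraction of the prize from each origin, and we take this fraction to be one if it receives nothing. The root keeps everything it receives. These fractions define $\nu^\rho_{p,v}$, and the first inequality holds by construction.

Since $L$ vanishes outside $V_\rho$, it suffices to prove the second inequality for $u\in V_\rho$. Start with $\tau=\Pi_u$, and repeatedly add any vertex that passes a positive amount to a parent in $\tau$. In the end, no prize enters or leaves $\tau$, and each added vertex $x$ has $L(x)=2c(x)/\rho$. Hence
$$p(\tau)=L(\Pi_u)+2c(\tau\setminus\Pi_u)/\rho,$$
and (1) gives $L(\Pi_u)\le1$. □

**Lemma 6.2.** *Let $Q$ be a polynomial of degree at most two, with non-negative coefficients, in independent $\{0,1\}$-valued random variables. Let $m\in\mathbb N$ and $M>0$. Suppose that the expectation of $Q$ is at most $M$ whenever at most $2m$ of the variables are set to one. Then $\Pr(Q>2M)\le2^{-m}$.*

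*Proof.* Let $k<m$, and expand $Q^k$ into monomials. Each monomial $\zeta$ involves at most $2m$ variables, so $\mathbb E[\zeta Q]\le M\,\mathbb E\zeta$. Thus $\mathbb EQ^{k+1}\le M\,\mathbb EQ^k$, and so $\mathbb EQ^m\le M^m$. Now apply Markov's inequality. □

The next proposition replaces the sampling step in the proof of Theorem 5.1.

**Proposition 6.1.** *Let $m=\ell+1$ and $0<\varepsilon\le1$, and let $W$ consist of scales $t\ge2\log m$. Take $\mu$ and $k_t$ from Lemma 5.1. For at least half of the scales $t\in W^+$ there are sets $R_t$ of size $k_t$ such that*
$$\Big\|\sum_t2^{-t}\mathbf 1_{R_t}\Big\|\le\frac{2^{20}}\varepsilon.$$

*Proof.* Put $a_t=\varepsilon2^{-t-2}$, so that $a_t\le m^{-2}$. We must achieve $\|\sum_ta_t\mathbf 1_{R_t}\|\le2^{18}$. All scales below belong to $W^+$.

STEP ONE: *Fractional sets.* Give the pairs $(p,\lambda)$, with $p$ in the support of $\mu$ and $\lambda>0$, the product of $\mu$ and Lebesgue measure. By Lemma 5.1(i), the mean of $p_{(k_t)}$ is at least $4a_t$. Hence
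$$E_t=\{(p,\lambda):p_{(k_t)}\ge2a_t,\ \lambda\le p_{(k_t)}\}$$
has measure at least $2a_t$. Since $\sum_{t'>t}a_{t'}<a_t$, we can choose pairwise disjoint sets $E'_t\subseteq E_t$ of measure $a_t$, working from the largest $t$ downward.

Let $a_t\pi_t(p)$ be the measure of the part of $E'_t$ with first coordinate $p$. Then $\pi_t$ is a probability distribution. For $v\in A_t(p)$ we have $p(v)\ge p_{(k_t)}$. Together with disjointness, this gives
$$a_t\le p(v)\quad\text{if }\pi_t(p)>0\text{ and }v\in A_t(p),\qquad\sum_{t:\,v\in A_t(p)}a_t\pi_t(p)\le\mu(p)p(v).\tag{2}$$

Define
$$z_t(v)=\sum_{p:\,v\in A_t(p)}\pi_t(p).$$
Then $0\le z_t\le1$ and $z_t(V)=k_t$. Let $H_t=\{v:z_t(v)\ge1/4\}$. By (2), we have $\sum_ta_t\mathbf 1_{H_t}\le4\sum_p\mu(p)p$, and so
$$\Big\|\sum_ta_t\mathbf 1_{H_t}\Big\|\le4.\tag{3}$$

STEP TWO: *Sampling.* An *item* is a pair $i=(t,v)$ with $0<z_t(v)<1/4$. Its *size* is $a_i=a_t$, its vertex is $v_i=v$, and we put $q_i=4z_t(v)$. For $\rho\le b(v)$, define a probability distribution on $\Pi_v$ by
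$$\nu_i^\rho=\frac1{z_t(v)}\sum_{p:\,v\in A_t(p)}\pi_t(p)\,\nu^\rho_{p,v}.$$
For $\rho>b(v)$, let $\nu_i^\rho=0$. Put
$$\delta_i^\rho(x)=\frac{\rho\,a_i\nu_i^\rho(x)}{2c(x)}\quad(x\ne r),\qquad\delta_i^\rho(r)=0.$$
Lemma 6.1 and (2) give, for all $\rho$, $x$, and $u$,
$$\delta_i^\rho(x)\le1,\qquad\sum_iq_i\delta_i^\rho(x)\le4,\qquad\sum_iq_ia_i\nu_i^\rho(\Pi_u)\le4.\tag{4}$$

Sample each item $i$ independently with probability $q_i$, and let $\xi_i$ be its indicator. The *congestion* of $i$ at $\rho$ is
$$D_i^\rho=\sum_x\nu_i^\rho(x)\sum_{j\ne i}\xi_j\delta_j^\rho(x).$$
It is independent of $\xi_i$, and its mean is at most 4. We *discard* a sampled item $i$ if $D_i^\rho>256$, where $\rho$ is the largest integer power of two not exceeding $b(v_i)$. The other sampled items are *retained*.

Let $X_t$ be the sum of $z_t(v)$ over the items of scale $t$. Then $|H_t|+X_t\ge k_t$. We call $t$ *successful* if $X_t<16$ or if at least $X_t$ items of scale $t$ are retained.

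Suppose that $X_t\ge16$. The number of sampled items of scale $t$ has mean $4X_t$ and variance at most $4X_t$. By Chebyshev's inequality, it is below $2X_t$ with probability at most $1/16$. The expected number of discarded items of scale $t$ is at most $4X_t\cdot4/256$, so more than $X_t$ are discarded with probability at most $1/16$. Thus each scale fails with probability at most $1/8$. With probability at least $3/4$, at least half of the scales are successful.

STEP THREE: *One polynomial for each vertex.* Define
$$\Gamma^\rho(i,j)=a_i\sum_x\nu_i^\rho(x)\delta_j^\rho(x).$$
This is symmetric in $i$ and $j$. By (4),
$$\Gamma^\rho(i,j)\le m^{-2},\qquad\sum_jq_j\Gamma^\rho(i,j)\le4a_i\le4m^{-2}.\tag{5}$$

Fix $u\in V$, and let $\rho_0$ be the integer power of two with $\rho_0\le b(u)<2\rho_0$. For $k\ge0$ put
$$\rho_k=2^k\rho_0,\qquad\lambda_k=256\,(3/2)^k,\qquad g_k(i)=\nu_i^{\rho_k}(\Pi_u).$$
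Consider
$$Q_u=\sum_ig_0(i)a_i\xi_i+\sum_{k\ge1}\frac1{\lambda_{k-1}}\sum_{i\ne j}g_k(i)\,\Gamma^{\rho_{k-1}}(i,j)\,\xi_i\xi_j.$$
The sum over $k$ is finite, because $g_k=0$ once $\rho_k>B$.

Set at most $2m$ of the variables to one. By (4), the linear part of $Q_u$ then has expectation at most $4+2m\cdot m^{-2}\le6$. By (4), (5), and the symmetry of $\Gamma$, each sum over $i\ne j$ has expectation at most
$$16+2\cdot2m\cdot4m^{-2}+(2m)^2m^{-2}\le36.$$
The three terms account for the pairs with none, one, and both of their variables set to one. Since $\sum_{k\ge0}1/\lambda_k=3/256$, Lemma 6.2 applies with $M=7$. The probability that $Q_u>14$ for some $u$ is therefore at most $n2^{-m}\le1/2$.

We may now fix an outcome in which at least half of the scales are successful and $Q_u\le14$ for all $u$.

STEP FOUR: *Bounding an attack.* Let $\tau$ be a non-empty attack, and let $u$ be a vertex of $\tau$ with the least residual budget. Use the notation of Step Three for this $u$, and put $U=\tau\setminus\Pi_u$. Then $c(U)\le b(u)<2\rho_0$.

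For a retained item $i$ with $v_i\in\tau$, let $k(i)$ be the least $k\ge0$ such that $\rho_k\le b(v_i)$ and $D_i^{\rho_k}\le\lambda_k$. This number exists because $b(v_i)\ge\rho_0$ and $i$ was not discarded. With $k=k(i)$, the distribution $\nu_i^{\rho_k}$ is supported on $\Pi_u\cup U$. We consider two cases.

FIRST CASE: $\nu_i^{\rho_k}(\Pi_u)>1/2$. If $k=0$, then $a_i\le2g_0(i)a_i\xi_i$. If $k\ge1$, then $D_i^{\rho_{k-1}}>\lambda_{k-1}$, and so
$$a_i\le\frac{2g_k(i)\,\xi_i\,a_iD_i^{\rho_{k-1}}}{\lambda_{k-1}}=\frac2{\lambda_{k-1}}\sum_{j\ne i}g_k(i)\,\Gamma^{\rho_{k-1}}(i,j)\,\xi_i\xi_j.$$
The items in this case therefore have total size at most $2Q_u\le28$.

SECOND CASE: $\nu_i^{\rho_k}(U)\ge1/2$. Define
$$\Delta_k(x)=\sum_j\xi_j\delta_j^{\rho_k}(x),\qquad U_k=\{x\in U:\Delta_k(x)\le8\lambda_k\}.$$
The mean of $\Delta_k$ under $\nu_i^{\rho_k}$ is at most $D_i^{\rho_k}+1\le2\lambda_k$. By Markov's inequality, $\nu_i^{\rho_k}(U_k)\ge1/4$. So the items in this case with $k(i)=k$ have total size at most
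$$4\sum_{x\in U_k}\sum_j\xi_ja_j\nu_j^{\rho_k}(x)=4\sum_{x\in U_k}\frac{2c(x)}{\rho_k}\Delta_k(x)\le\frac{64\lambda_kc(U)}{\rho_k}\le2^{15}(3/4)^k.$$
Summing over $k$ gives at most $2^{17}$.

Hence the retained items in any attack have total size at most $2^{17}+28$.

For each successful $t$, take $H_t$ together with the vertices of the retained items of scale $t$. Adding at most 16 further vertices gives at least $k_t$ vertices, and we let $R_t$ consist of $k_t$ of them. The added vertices contribute at most $16\sum_ta_t\le8$ to the norm. With (3), we obtain
$$\Big\|\sum_ta_t\mathbf 1_{R_t}\Big\|\le2^{17}+28+4+8\le2^{18}.\qquad\square$$

**Theorem 6.1.** *For every rooted tree with $n$ non-root vertices, all non-negative costs, and every budget, there is an $O(\sqrt{\log n})$-optimal ranking.*

*Proof.* For the scales $t<2\log(\ell+1)$, the sets $R_t=S_t$ form an $O(\log(\ell+1))$-shield. Let $W$ be any set of $w\ge1$ of the other scales. Proposition 6.1 with $\varepsilon=w^{-1/2}$, together with Corollary 5.1, gives an $O(\sqrt w)$-shield for at least half of $W$. Repeating this on the remaining scales and summing the geometric series, we obtain an $O(\sqrt\ell)$-shield for all scales. Now apply Proposition 5.1. □

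## 7 Attack Families That Are Harder Than Trees

We now show that the harmonic sum in Section 5 reflects a real obstruction. The construction combines $L$ conflicts, each of which costs a ranking a factor of order $h$. They act on prizes of different sizes, and we show that one multiset of prizes makes their losses add up.

**Theorem 7.1.** *Let $L\ge1$ be an integer, and put $h=4^L$ and $s=Lh^2$. There is an attack family on $2^{O(s)}$ vertices with $\kappa\ge Lh/384$.*

*Proof.* Cut $\{1,\dots,s\}$ into consecutive intervals $I_1,\dots,I_L$ of length $h^2$. A *plan* is a set $\alpha\subseteq\{1,\dots,s\}$ such that, for every $k$,
$$|\alpha\cap I_k|=h\,4^{k\chi_k(\alpha)}\quad\text{for some }\chi_k(\alpha)\in\{-1,1\}.$$
For $t\in\alpha\cap I_k$, let $\gamma(\alpha,t)=4^k$ if $\chi_k(\alpha)=1$, and let $\gamma(\alpha,t)=1$ otherwise.

Put $G=Lh$ and $H=2Gs2^s$. For each plan $\alpha$ and each $t\in\alpha$, create a *block* $Z_{\alpha,t}$ of $H16^t$ new vertices, with *quota* $\gamma(\alpha,t)4^t$. An attack chooses one block of each plan, and takes from each chosen block at most its quota of vertices. There are at most $s2^s$ blocks, and hence $2^{O(s)}$ vertices.

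For a plan $\beta$, let $P^\beta$ contain $H16^t$ prizes of value $1/(\gamma(\beta,t)4^t)$ for each $t\in\beta$, with all others zero. Placing these on the blocks $Z_{\beta,t}$ shows that $\mathrm{opt}(P^\beta)\le1$.

Let $\sigma$ be a $K$-optimal ranking. We may assume that $K<G$. Let $Y_t$ be the set of the first $H16^t$ vertices of $\sigma$. For the multiset $P^\beta$ we have
$$p_\sigma\ge\frac1{\gamma(\beta,t)4^t}\quad\text{on }Y_t,\qquad\text{for all }t\in\beta.\tag{6}$$
Every $t$ belongs to a plan $\beta$ with $\gamma(\beta,t)=1$. Consequently,
$$\|\mathbf 1_{Y_t}\|<G4^t\qquad\text{for all }t.\tag{7}$$

STEP ONE: *Locating $Y_t$.* Call a block *heavy for $t$* if it contains at least $G4^t$ vertices of $Y_t$. The other blocks contain at most $s2^sG4^t\le|Y_t|/2$ vertices of $Y_t$ altogether. By (7), a heavy block has quota less than $G4^t$. So an attack can fill this quota with vertices of $Y_t$.

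Suppose that $Z_{\alpha,t+d}$ is heavy for $t$. Then $4^d<G$, and hence $d<3L$. For fixed $d$, such blocks belong to different plans, so a single attack fills all their quotas. By (7), there are fewer than $G4^{-d}$ of them. Each has $16^d|Y_t|$ vertices. The heavy blocks with $d\le-3L$ therefore contain at most
$$\sum_{d\le-3L}G4^d|Y_t|=\frac{4L}{3h^2}|Y_t|\le\frac{|Y_t|}4$$
vertices. It follows that the heavy blocks with $|d|<3L$ contain at least a quarter of $Y_t$.

STEP TWO: *One interval.* Fix $k$, and let $I'_k$ be $I_k$ without its first and last $3L$ members. Then $|I'_k|\ge h^2/2$. For $\chi\in\{-1,1\}$ and $|d|<3L$, let $E(\chi,d)$ be the set of pairs $(t,\alpha)$ such that
$$t\in I'_k,\qquad\chi_k(\alpha)=\chi,\qquad t+d\in\alpha,\qquad Z_{\alpha,t+d}\text{ is heavy for }t.$$
For these pairs, $t+d\in I_k$. Each such block contains at most a fraction $\min(1,16^d)$ of $Y_t$, so Step One gives
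$$\sum_{\chi,d}\min(1,16^d)\,|E(\chi,d)|\ge\frac{h^2}8.$$
We have $\sum_{\chi,d}2^{-|d|}\le6$ and $4^d/\min(1,16^d)=4^{|d|}$. Hence there are $\chi_k$ and $d_k$ for which $E_k=E(\chi_k,d_k)$ satisfies
$$4^{d_k}|E_k|\ge2^{|d_k|}\,\frac{h^2}{48}.\tag{8}$$

Let $z=h4^{k\chi_k}$. Each plan occurs in at most $z$ pairs of $E_k$. Choose $\beta_k\subseteq I_k$ of size $h^2/z$ uniformly at random, and let
$$\mathcal A_k=\{\alpha:(t,\alpha)\in E_k\text{ for some }t\in\beta_k\}.$$
A plan that occurs in $j\le z$ pairs belongs to $\mathcal A_k$ with probability at least $1-(1-1/z)^j\ge j/(2z)$. We can therefore fix $\beta_k$ so that $|\mathcal A_k|\ge|E_k|/(2z)$. With $g_k=4^{d_k+k\chi_k}=4^{d_k}z/h$, inequality (8) yields
$$g_k|\mathcal A_k|\ge2^{|d_k|}\,\frac h{96}.\tag{9}$$

STEP THREE: *All intervals together.* The set $\beta=\bigcup_k\beta_k$ is a plan with $\chi_k(\beta)=-\chi_k$. Consider the multiset $P^\beta$.

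For $\alpha\in\mathcal A_k$, choose $t\in\beta_k$ with $(t,\alpha)\in E_k$. By (6), filling the quota of $Z_{\alpha,t+d_k}$ with vertices of $Y_t$ earns the attacker at least
$$\frac{\gamma(\alpha,t+d_k)\,4^{t+d_k}}{\gamma(\beta,t)\,4^t}=g_k.$$
The attacker chooses a block for each plan separately. So, taking an empty maximum to be zero,
$$K\ge\sum_\alpha\max\{g_k:\alpha\in\mathcal A_k\}.$$

Group the indices $k$ by the value of $g_k$. From each group choose an index with the largest $|d_k|$, and let $\Lambda$ be the set of chosen indices. The numbers $g_k$ with $k\in\Lambda$ are distinct powers of four. Hence (9) gives
$$K\ge\frac34\sum_{k\in\Lambda}g_k|\mathcal A_k|\ge\frac h{128}\sum_{k\in\Lambda}2^{|d_k|}.$$

In a group with common value $4^f$ we have $k=|f-d_k|$, so the integers $d_k$ in the group are distinct. Since $\sum_{d\in\mathbb Z}2^{-|d|}=3$, the group represented by $k\in\Lambda$ has at most $3\cdot2^{|d_k|}$ members. Thus $\sum_{k\in\Lambda}2^{|d_k|}\ge L/3$, and $K\ge Lh/384$. □

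Here $Lh=\sqrt{Ls}$ and $L=\Theta(\log s)$. Increasing $L$ by one multiplies $s$ by at most 32, so Theorem 7.1 gives a lower bound for every large $n$. The same is true of Theorem 4.1. Together with Theorems 5.1 and 6.1, this proves our main result.

**Theorem 7.2.** *As $n\to\infty$, the supremum of $\kappa$ is*

1. *$\Theta(\sqrt{\log n})$ over all P-models with at most $n$ non-root vertices and all budgets,*
2. *$\Theta(\sqrt{\log n})$ over all rooted trees with at most $n$ non-root vertices, all non-negative costs, and all budgets,*
3. *$\Theta(\sqrt{\log n\log\log n})$ over all attack families on at most $n$ vertices.*

## 8 Summary and Conclusions

We determined, up to constant factors, the worst-case loss of a defender who knows the costs and the budget but only the order of the prizes. The loss is unbounded, even for unit costs, but on trees it grows only as $\sqrt{\log n}$. By contrast, not knowing the budget can cost a factor of order $\sqrt n$. For arbitrary attack families the worst-case loss is larger than for trees by a factor of order $\sqrt{\log\log n}$. We made no attempt to optimize the constants.

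The following questions remain open.

1. Can an $O(\sqrt{\log n})$-optimal ranking of a tree be found in polynomial time? Our proof uses largest sets $S_t$ and a fixed point on a simplex of exponential dimension.
2. Which classes of trees admit $O(1)$-optimal rankings for all costs and budgets?
3. Does a random ranking do substantially better, if the prizes are fixed before the ranking is drawn and the attacker sees the resulting placement?
4. What happens when the prizes are fixed and the defender must assign penetration costs knowing only their order?

## References

[1] Geir Agnarsson, Raymond Greenlaw, and Sanpawat Kantabutra. On Cyber Attacks and the Maximum-Weight Rooted-Subtree Problem. *Acta Cybernetica*, **22**:591–612, (2016).

[2] Geir Agnarsson, Raymond Greenlaw, and Sanpawat Kantabutra. The Structure of Rooted Weighted Trees Modeling Layered Cyber-security Systems. *Acta Cybernetica*, **22(4)**:735–769, (2016).

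[3] Yu Cheng, Zhihao Jiang, Kamesh Munagala, and Kangning Wang. Group Fairness in Committee Selection. *ACM Transactions on Economics and Computation*, **8(4)**, (2020).

[4] Leah Epstein, Alexandra Lassota, Asaf Levin, Marten Maack, and Lars Rohwedder. Cardinality Constrained Scheduling in Online Models. arXiv:2201.05113, (2022).

[5] Michel X. Goemans and David P. Williamson. A General Approximation Technique for Constrained Forest Problems. *SIAM Journal on Computing*, **24(2)**:296–317, (1995).

[6] Svante Janson, Krzysztof Oleszkiewicz, and Andrzej Ruciński. Upper Tails for Subgraph Counts in Random Graphs. *Israel Journal of Mathematics*, **142**:61–92, (2004).

[7] Zhihao Jiang, Kamesh Munagala, and Kangning Wang. Approximately Stable Committee Selection. *Proceedings of the 52nd ACM Symposium on Theory of Computing*, (2020). arXiv:1910.14008.

[8] Shizuo Kakutani. A Generalization of Brouwer's Fixed Point Theorem. *Duke Mathematical Journal*, **8(3)**:457–459, (1941).

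[9] Wei-Ping Liu, Jeffrey B. Sidney, and André van Vliet. Ordinal Algorithms for Parallel Machine Scheduling. *Operations Research Letters*, **18**:223–232, (1996).

[10] Zhiyi Tan, Yong He, and Leah Epstein. Optimal On-line Algorithms for the Uniform Machine Scheduling Problem with Ordinal Data. *Information and Computation*, **196(1)**:57–70, (2005).
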